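# Iterated Kalman Inversion: Convergence by a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the use of Kalman filtering to solve linear inverse problems. Huang, Schneider and Stuart give the unknown parameter autoregressive dynamics and assimilate the same data repeatedly. Their main theorem states that the mean and covariance converge exponentially, and that the limiting mean solves a Tikhonov regularized least squares problem.

We prove this theorem, in full generality, by solving the iteration. An explicit change of variables turns the filter into the pair of recursions $Z\mapsto R+RZR$ and $z\mapsto R(z+c)$, where $R$ is a fixed symmetric matrix of norm less than one. The mean, the covariance and both cases of the hypothesis are handled in a single calculation. The limits in closed form and the sharp convergence rates are by-products.

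*Keywords:* Inverse Problem, Kalman Inversion, Riccati Recursion, Tikhonov Regularization.

## 1. Introduction

### 1.1. Overview

Suppose that a parameter $\theta\in\mathbb R^{N_\theta}$ is to be determined from data $y\in\mathbb R^{N_y}$, where

$$y=G\theta+\eta, \tag{1}$$

$G$ is a matrix and $\eta$ is noise. The method of Huang, Schneider and Stuart [1] applies a Kalman filter to the system

$$
\begin{aligned}
&\text{evolution:} && \theta_{n+1}=\alpha\theta_n+(1-\alpha)r_0+\omega_{n+1}, && \omega_{n+1}\sim\mathcal N(0,\Sigma_\omega),\\
&\text{observation:} && y_{n+1}=G\theta_{n+1}+\nu_{n+1}, && \nu_{n+1}\sim\mathcal N(0,\Sigma_\nu),
\end{aligned}\tag{2}
$$

with every observation set equal to $y$. Its justification is [1, Theorem 1], which is restated as Theorem 1 below.

Two features make the analysis awkward: the covariance recursion is nonlinear, and the mean recursion has time-dependent coefficients. One substitution removes both. Its scalar prototype is the classical fact that

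$$x_{n+1}=r+\frac1r-\frac1{x_n}\qquad\text{implies}\qquad \frac1{x_{n+1}-r}=r+\frac{r^2}{x_n-r}.$$

Because the drift in (2) is a multiple of the identity, the same calculation applies to the precision matrices of the filter, even when they do not commute with one another.

### 1.2. Our Contributions

- We give a short, self-contained proof of [1, Theorem 1], valid for every initial mean and every positive semi-definite initial covariance. Apart from matrix algebra, it uses the diagonalization of one symmetric matrix and the smoothness of matrix inversion.
- The proof requires no fixed point theorem, no uniform bounds on the covariances and no estimate for products of time-dependent matrices. It does not separate $\alpha<1$ from $\alpha=1$.
- The same calculation yields the sharp rates, and a formula for the regularizing covariance, which is defined only implicitly in [1].

Subsection 1.3 compares the argument with earlier ones. Section 2 recalls the algorithm, Section 3 states the results, and Section 4 checks the formulae on an example. All proofs are collected in Appendix A.

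### 1.3. Literature Review

Iterating a Kalman update on fixed data is the basis of ensemble Kalman inversion [2], which corresponds to $\alpha=1$ and $\Sigma_\omega=0$. In that case the precision recursion is already affine. The same is true in [3], where the evolution covariance is proportional to the current covariance. The difficulty in [1] comes from a fixed $\Sigma_\omega\succ0$.

The proof in [1] has four parts, since the covariance and the mean are each treated for $\alpha<1$ and for $\alpha=1$. For the covariance, the derivative of the precision map is bounded on a suitable set, which the iterates are shown to enter, and the contraction principle is applied. For the mean, the spectral radii of the time-dependent iteration matrices are bounded and an adapted norm is chosen.

Convergence also follows from the general theory of the Kalman filter [4, 5], whose tools include monotonicity, time-dependent Lyapunov functions [6] and contraction in a Riemannian metric [7]. These arguments shorten when specialized to (2). However, one must still bound the covariances, produce the steady state, obtain a rate, and then treat the mean as a perturbed linear system. The recent optimization approach of [8] avoids Riccati algebra, but it addresses asymptotic rather than exponential stability.

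The closest work is on explicit solutions of Riccati recursions. Del Moral and Horton [9] prove a duality formula and a Floquet-type representation for general drift matrices. They take the existence of the steady state and the stability of its closed-loop matrix from the general theory. They also assume observability, which for (2) means that $G$ is injective. Akyildiz, Del Moral and Miguez [10] find the fixed point of $C\mapsto(I+(\varpi+C)^{-1})^{-1}$, for $\varpi\succ0$, in closed form, and obtain sharp rates using [9]. Up to coordinates this is our covariance recursion with $\alpha=1$, so in that case the covariance formula and rate below are theirs.

The devices that we use are classical. The precision form of the filter is in [11], and equations of the type $X=A-X^{-1}$ are studied in [12]. Inverting the difference from a particular solution is the standard way to linearize a Riccati equation; see [9] for the related link between the negative fixed point and a Lyapunov equation. Its probabilistic counterpart is Doob's ground state transform; see [13, 14] for linear Gaussian models. Our contribution is to observe that, for (2), this transformation can be written down in advance, for the mean and covariance together. It then proves the whole theorem with no input from filter stability theory.

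## 2. The Kalman Inversion Algorithm

We write $\succ$ and $\succeq$ for the usual orderings of symmetric matrices, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Starting from $m_0\in\mathbb R^{N_\theta}$ and $C_0\succeq0$, the filter for (2) alternates two steps.

- Prediction step:

$$\widehat m_{n+1}=\alpha m_n+(1-\alpha)r_0,\qquad \widehat C_{n+1}=\alpha^2C_n+\Sigma_\omega. \tag{3}$$

- Analysis step, with gain $K_{n+1}=\widehat C_{n+1}G^T(G\widehat C_{n+1}G^T+\Sigma_\nu)^{-1}$:

$$m_{n+1}=\widehat m_{n+1}+K_{n+1}(y-G\widehat m_{n+1}),\qquad C_{n+1}=(I-K_{n+1}G)\widehat C_{n+1}. \tag{4}$$

For a linear forward map, the extended and unscented Kalman inversions of [1] both coincide with (3), (4). We will use the notation

$$B=\Sigma_\omega^{1/2}G^T\Sigma_\nu^{-1}G\,\Sigma_\omega^{1/2},\qquad b=\Sigma_\omega^{1/2}G^T\Sigma_\nu^{-1}(y-Gr_0). \tag{5}$$

## 3. Theoretical Insights

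### 3.1. Exponential Convergence

**Theorem 1** (Huang, Schneider and Stuart [1]). *Let $\Sigma_\omega\succ0$ and $\Sigma_\nu\succ0$. Suppose that either $\alpha\in(0,1)$, or $\alpha=1$ and $\operatorname{Range}(G^T)=\mathbb R^{N_\theta}$. Then the equation*

$$C_\infty^{-1}=G^T\Sigma_\nu^{-1}G+(\alpha^2C_\infty+\Sigma_\omega)^{-1} \tag{6}$$

*has exactly one positive definite solution. With $\widehat C_\infty=\alpha^2C_\infty+\Sigma_\omega$, the functional*

$$\Phi_R(\theta)=\frac12\big\|\Sigma_\nu^{-1/2}(y-G\theta)\big\|^2+\frac{1-\alpha}2\big\|\widehat C_\infty^{-1/2}(\theta-r_0)\big\|^2 \tag{7}$$

*has a unique minimizer $m_\infty$. There is $\rho\in(0,1)$ such that, for every $m_0$ and every $C_0\succeq0$, the iterates (3), (4) satisfy*

$$\|m_n-m_\infty\|=\mathcal O(\rho^n),\qquad \|C_n-C_\infty\|=\mathcal O(\rho^{2n}).$$

*Proof.* See Appendix A. ∎

**Remark 1.** The proof is built on the symmetric matrix $R$ determined by

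$$R+R^{-1}=(\alpha+\alpha^{-1})I+\alpha^{-1}B,\qquad 0\prec R\prec I. \tag{8}$$

Such a matrix exists precisely when the right-hand side is $\succ2I$, that is, when $B+(1-\alpha)^2I\succ0$. For $\alpha\in(0,1]$, this single condition is equivalent to the either/or hypothesis of Theorem 1.

### 3.2. Explicit Limits and Rates

**Proposition 1.** *In the setting of Theorem 1,*

$$C_\infty=\alpha^{-1}\Sigma_\omega^{1/2}(R^{-1}-\alpha I)^{-1}\Sigma_\omega^{1/2},\qquad \widehat C_\infty=\Sigma_\omega^{1/2}(I-\alpha R)^{-1}\Sigma_\omega^{1/2},$$

$$m_\infty=r_0+\Sigma_\omega^{1/2}\big(B+(1-\alpha)(I-\alpha R)\big)^{-1}b.$$

*For each of the two convergence estimates, the smallest $\rho$ valid for all initial conditions is*

$$\rho=\|R\|\le\frac{\alpha}{1+\lambda_{\min}(B)}.$$

*Proof.* See Appendix A. ∎

## 4. Numerical Illustration

The under-determined two-parameter example of [1] has $G=[1\ \ 2]$, $y=3$, $r_0=0$, $\alpha=0.5$, $\Sigma_\nu=0.02$ and $\Sigma_\omega=0.4375\,I$. The nonzero eigenvalue of $B$ is $109.375$, and the corresponding eigenvalue of $R$ is $r\approx0.00452$. Proposition 1 gives

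$$m_\infty=\frac{109.375}{109.375+0.5\,(1-0.5\,r)}\begin{bmatrix}0.6\\1.2\end{bmatrix}\approx\begin{bmatrix}0.5973\\1.1946\end{bmatrix}.$$

This agrees with the value $[0.597\ \ 1.195]^T$ found in [1] by running the filter.

## 5. Conclusion

In suitable variables, linear iterated Kalman inversion is an affine recursion with constant coefficients. The existence and uniqueness of the steady state, the exponential convergence and its exact rate all follow from solving that recursion. The brevity of the argument depends on the scalar drift in (2). For a general drift matrix, finding the change of variables requires solving an algebraic Riccati equation.

## Appendix A. Proofs

### Proof of Theorem 1

**Precision form.** Change coordinates by $\theta\mapsto\Sigma_\omega^{-1/2}(\theta-r_0)$, transforming means and covariances accordingly, and replace $(G,y)$ by $(G\Sigma_\omega^{1/2},\,y-Gr_0)$. This preserves (3)–(7), so we may assume that $\Sigma_\omega=I$ and $r_0=0$.

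If $C_n\succeq0$, then $\widehat C_{n+1}\succ0$ and

$$(B+\widehat C_{n+1}^{-1})\,\widehat C_{n+1}G^T=G^T\Sigma_\nu^{-1}(G\widehat C_{n+1}G^T+\Sigma_\nu),$$

so that $(B+\widehat C_{n+1}^{-1})K_{n+1}=G^T\Sigma_\nu^{-1}$. Multiplying (4) on the left by $B+\widehat C_{n+1}^{-1}$ therefore gives the usual formulae

$$C_{n+1}^{-1}=B+\widehat C_{n+1}^{-1},\qquad C_{n+1}^{-1}m_{n+1}=b+\alpha\widehat C_{n+1}^{-1}m_n. \tag{A.1}$$

In particular $C_n\succ0$ for all $n\ge1$. For these $n$ put

$$X_n=\alpha I+\alpha^{-1}C_n^{-1},\qquad v_n=C_n^{-1}m_n,\qquad A=(\alpha+\alpha^{-1})I+\alpha^{-1}B.$$

Since $\widehat C_{n+1}=\alpha C_nX_n$, we have $\widehat C_{n+1}^{-1}=\alpha^{-1}X_n^{-1}C_n^{-1}=I-\alpha X_n^{-1}$. Thus (A.1) reads

$$X_{n+1}=A-X_n^{-1},\qquad v_{n+1}=b+X_n^{-1}v_n. \tag{A.2}$$

**Change of variables.** Each eigenvalue of $A$ is at least $\alpha+\alpha^{-1}$ and, by hypothesis, strictly greater than $2$. It therefore equals $r+r^{-1}$ for some $r$ with $0<r\le\alpha$ and $r<1$. Diagonalizing $A$, we obtain a symmetric matrix $R$ with

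$$A=R+R^{-1},\qquad 0\prec R\preceq\alpha I,\qquad \rho:=\|R\|<1.$$

Because $X_n\succ\alpha I\succeq R$, we may define

$$Z_n=(X_n-R)^{-1},\qquad z_n=Z_n(v_n+Rc),\qquad\text{where } c=(I-R)^{-1}b.$$

By (A.2),

$$X_{n+1}-R=R^{-1}-X_n^{-1}=X_n^{-1}(X_n-R)R^{-1},\qquad v_{n+1}+Rc=X_n^{-1}v_n+c.$$

Inverting the first identity and using $Z_nX_n=I+Z_nR$, we find

$$
\boxed{\;
\begin{aligned}
Z_{n+1}&=RZ_nX_n=R+RZ_nR,\\
z_{n+1}&=RZ_nX_n\,(X_n^{-1}v_n+c)=R(z_n+c).
\end{aligned}\;}\tag{A.3}
$$

These affine recursions have the fixed points $Z_\infty=(R^{-1}-R)^{-1}$ and $z_\infty=(I-R)^{-1}Rc$. Hence

$$Z_{n+1}-Z_\infty=R^n(Z_1-Z_\infty)R^n,\qquad z_{n+1}-z_\infty=R^n(z_1-z_\infty). \tag{A.4}$$

**Return to the original variables.** We recover the iterates from

$$C_n=\alpha^{-1}(Z_n^{-1}+R-\alpha I)^{-1},\qquad m_n=C_n(Z_n^{-1}z_n-Rc).$$

These expressions are smooth near $(Z_\infty,z_\infty)$, because $Z_\infty\succ0$ and $Z_\infty^{-1}+R-\alpha I=R^{-1}-\alpha I\succ0$. So (A.4) gives

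$$C_n=C_\infty+\mathcal O(\rho^{2n}),\qquad m_n=m_\infty+\mathcal O(\rho^n),$$

with limits $C_\infty=\alpha^{-1}(R^{-1}-\alpha I)^{-1}\succ0$ and $m_\infty$ that do not depend on $(m_0,C_0)$.

Letting $n\to\infty$ in the first equation of (A.1) shows that $C_\infty$ solves (6). Any positive definite solution of (6), taken as $C_0$, generates a constant sequence, and so equals $C_\infty$. Letting $n\to\infty$ in the second equation of (A.1), and using $C_\infty^{-1}=B+\widehat C_\infty^{-1}$, gives

$$\big(B+(1-\alpha)\widehat C_\infty^{-1}\big)m_\infty=b. \tag{A.5}$$

This says that $\nabla\Phi_R(m_\infty)=0$. The matrix in (A.5) is the Hessian of the quadratic $\Phi_R$, and it is positive definite by hypothesis. Therefore $m_\infty$ is the unique minimizer. ∎

### Proof of Proposition 1

We keep the coordinates and notation of the preceding proof, where $C_\infty$ was computed. Since $X_n\to Z_\infty^{-1}+R=R^{-1}$, the identity $\widehat C_{n+1}^{-1}=I-\alpha X_n^{-1}$ gives $\widehat C_\infty^{-1}=I-\alpha R$. Equation (A.5) then gives $m_\infty$. Undoing the change of coordinates yields the three stated formulae.

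The largest eigenvalue $\rho$ of $R$ corresponds to the smallest eigenvalue of $B$. By (8) and $\rho\le\alpha$,

$$\alpha/\rho=1+\lambda_{\min}(B)+\alpha(\alpha-\rho)\ge1+\lambda_{\min}(B).$$

It remains to show that both rates are attained. Let $u$ be a unit vector with $Ru=\rho u$.

If $C_0=C_\infty$, then (A.1) gives

$$m_{n+1}-m_\infty=\alpha C_\infty\widehat C_\infty^{-1}(m_n-m_\infty)=R(m_n-m_\infty).$$

The choice $m_0=m_\infty+u$ therefore yields $\|m_n-m_\infty\|=\rho^n$.

If instead $C_0=2C_\infty$, then (A.3) holds from $n=0$ onwards and $Z_0\succ Z_\infty$. Consequently

$$\|Z_n-Z_\infty\|\ge\rho^{2n}\,u^T(Z_0-Z_\infty)u,\qquad u^T(Z_0-Z_\infty)u>0.$$

As $Z_n$ is a smooth function of $C_n$ near $C_\infty$, the error $\|C_n-C_\infty\|$ is at least a positive multiple of $\rho^{2n}$ for all large $n$. ∎
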